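# How Much Memory Does It Take to Hedge an Option Against an Adversary?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hedging game of Abernethy, Bartlett, Frongillo and Wibisono, Nature chooses $n$ returns subject to a budget $c$ on their sum of squares and a bound $\zeta_n$ on their size. The Black-Scholes hedge for this game keeps a running total of realized variance. We ask what an option costs when the Investor is a deterministic, time-invariant machine with $k$ states that sees the current price for free.

For convex Lipschitz payoffs, with $\zeta_n\to0$ and $n\zeta_n^2\ge c$, we find three limits. With one state, the price is the value of optimally stopping geometric Brownian motion in mean time at most $c$. If $k\to\infty$ and $k=o(n)$, the constraint tightens to a BMO condition: the conditional mean of the remaining time may never exceed $c$. If $k/n\to\infty$, the Black-Scholes price is recovered. For a call, the middle price comes from replacing the lognormal law by an explicit log-Laplace law, and it is strictly larger than the Black-Scholes price.

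## 1 Introduction

The seller of a European option owes $g(x)$ at expiry, where $x$ is the final price of an asset. For a call with strike $K$, the payoff is $g(x)=(x-K)^+$. Black and Scholes [5] priced this debt by replicating it when the asset follows a geometric Brownian motion. DeMarzo, Kremer and Mansour [6] replaced the stochastic model by an adversary with a budget of squared returns. Abernethy et al. [1, 2] showed that the Black-Scholes price reappears as the limiting value of such games when individual returns become small. Lam and Liu [10] treated further payoffs under per-round constraints.

The hedge of [1] is the Black-Scholes delta evaluated at the unspent budget, an idea that goes back to Bick [4] for continuous paths. It must remember a sum over the whole history. How much of this memory is needed, and what does the option cost without it?

We let the Investor observe the price and retain one of $k$ states, which he updates by a fixed deterministic rule. For convex Lipschitz payoffs, in the small-jump limit of Theorem 1, the minimax price is the value of stopping a geometric Brownian motion optimally at a time $\tau$. The amount of memory determines the constraint on $\tau$.

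| Number of states | Constraint on $\tau$ | Limiting price |
|---|---|---|
| $k=1$ | $\mathbb E\tau\le c$ | moment price |
| $k\to\infty$, $k/n\to0$ | $\mathbb E[(\tau-\sigma)^+\mid\mathcal F_\sigma]\le c$ for all stopping times $\sigma$ | BMO price |
| $k/n\to\infty$ | $\tau\le c$ | Black-Scholes price |

The middle row is our main result. Informally, an Investor who cannot tell how much of the budget has been spent must always allow for all of it to remain. A bounded number of states brings him within any fixed distance of the BMO price, and he cannot beat that price by a fixed margin until the number of states is of order $n$.

Memory bounds are familiar in repeated games [14] and universal prediction [12]. The closest lower bound we know is Wang's theorem [19] that deterministic approximate counting of $n$ bits needs $\Omega(n)$ states. It does not answer our question, because the Investor never reports a count, sees the price, and can bet against atypical paths. Our lower bound rests instead on an estimate for the number of records set by any function of price and state.

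The extremal problems that appear in the limit also have a history. The moment price is a bound of the kind studied by Lo [11], and its hedge replicates Neuberger's log contract [13]. The BMO price is a Bellman function of the kind developed for BMO and Muckenhoupt weights [8, 16, 18], and we borrow the local concavity principle from that theory. Stolyarov et al. [17] connect such functions with martingales that have a bounded square function and unrestricted jumps. Here the jumps vanish, and the BMO constraint arises from the Investor's memory alone.

## 2 Three Prices

Fix an initial price $S>0$, a budget $c>0$ and a convex Lipschitz payoff $g:[0,\infty)\to\mathbb R$. Let $W$ be a Brownian motion with augmented natural filtration $(\mathcal F_t)$, and let $G(t)=\exp(W_t-t/2)$. The Black-Scholes price is
$$U(S,c)=\mathbb E\,g(SG(c)).$$
By convexity, $U$ is nondecreasing in $c$, and it equals the supremum of $\mathbb E\,g(SG(\tau))$ over stopping times $\tau\le c$.

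Let $\mathcal T_c$ be the set of stopping times $\tau$ such that
$$\mathbb E[(\tau-\sigma)^+\mid\mathcal F_\sigma]\le c\quad\text{for every finite stopping time }\sigma .$$
Equivalently, $W$ stopped at $\tau$ has bounded mean oscillation (BMO), with quadratic norm at most $\sqrt c$. The *BMO price* and the *moment price* are
$$B(S,c)=\sup_{\tau\in\mathcal T_c}\mathbb E\,g(SG(\tau)),\qquad M(S,c)=\sup_{\mathbb E\tau\le c}\mathbb E\,g(SG(\tau)),$$
with both suprema taken over bounded stopping times. Clearly $U\le B\le M$.

## 3 The Hedging Game with Limited Memory

Let $0<\zeta\le1/2$. As in [1], a sequence of returns $r_1,\dots,r_n$ is *admissible* if $|r_i|\le\zeta$ and $\sum r_i^2\le c$. The prices are $S_0=S$ and $S_i=S_{i-1}(1+r_i)$.

A *$k$-state strategy* consists of a set of at most $k$ states, an initial state $m_0$, a position function $\Delta$ and a transition function $\delta$. We call $s_i=(S_i,m_i)$ the *configuration*. In round $i$ the Investor holds $\Delta(s_{i-1})$ dollars of the asset, gains $\Delta(s_{i-1})r_i$, and moves to the state $m_i=\delta(s_{i-1},r_i)$. His *regret* is the payoff minus his gains, and the minimax price is
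$$V^{(n,k)}_\zeta(S,c)=\inf_{k\text{-state strategies}}\ \sup_{\text{admissible }r}\Big\{g(S_n)-\sum_{i=1}^n\Delta(s_{i-1})r_i\Big\}.$$

The functions $\Delta$ and $\delta$ are arbitrary and may depend on $n,\zeta,S,c$ and $g$. Anything else the Investor wants to know, including his wealth or the round number, must be stored in the state. We write $\widehat V^{(n,k)}_\zeta$ for the value when $\Delta$ and $\delta$ may also depend on the round number.

## 4 Asymptotic Results

**Theorem 1.** *Let $g$ be convex and Lipschitz, and suppose $\zeta_n\to0$ and $n\zeta_n^2\ge c$. Then*
$$\lim_{n\to\infty}V^{(n,k_n)}_{\zeta_n}(S,c)=\begin{cases}M(S,c)&\text{if }k_n=1,\\ B(S,c)&\text{if }k_n\to\infty\text{ and }k_n/n\to0,\\ U(S,c)&\text{if }k_n/n\to\infty.\end{cases}$$

**Corollary 1.** *Under the same assumptions, the least $k$ with $V^{(n,k)}_{\zeta_n}(S,c)\le P$ is $O(1)$ if $P>B(S,c)$, and is $\Theta(n)$ if $U(S,c)<P<B(S,c)$.*

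For a call, the second range is never empty.

**Theorem 2.** *Let $g(x)=(x-K)^+$ with $K>0$. Let $\gamma_-<1<\gamma_+$ be the roots of $\gamma-1-\log\gamma=c/2$, and put*
$$p=\frac1{1-\gamma_-},\qquad q=\frac1{\gamma_+-1},\qquad S_*=\frac K{\gamma_-\gamma_+}.$$
*Then*
$$B(S,c)=\begin{cases}\dfrac{K}{\gamma_+-\gamma_-}\,\dfrac{(S/S_*)^{p}}{p(p-1)}&\text{if }S\le S_*,\\[3mm] S-K+\dfrac{K}{\gamma_+-\gamma_-}\,\dfrac{(S/S_*)^{-q}}{q(q+1)}&\text{if }S\ge S_*.\end{cases}\tag{1}$$
*Moreover $U(S,c)<B(S,c)$, and $B(S,c)=M(S,c)$ if and only if $S=S_*$.*

Direct integration shows that (1) equals $\mathbb E(S\xi-K)^+$, where
$$\xi=\gamma_-\gamma_+\exp(E_1/p-E_2/q)$$
and $E_1,E_2$ are independent standard exponentials. So calls are priced by a log-Laplace law, which has power tails. At $S=K$, the ratio $B/U$ tends to $\sqrt{\pi/2}\approx1.25$ as $c\to0$. At $S=S_*$, having $o(n)$ states is asymptotically no better than having one.

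The BMO price survives a free calendar if the number of rounds goes to infinity first.

**Theorem 3.** *Let $g$ be convex and Lipschitz. For every fixed $k$ and $\zeta$, we have $\lim_{n}\widehat V^{(n,k)}_\zeta(S,c)\ge B(S,c)$. Furthermore,*
$$\lim_{k\to\infty}\lim_{\zeta\to0}\lim_{n\to\infty}\widehat V^{(n,k)}_\zeta(S,c)=B(S,c).$$

These limits exist by monotonicity. Some restriction on the order of limits is needed, since when $n\zeta^2=c$ the round number itself bounds the remaining variance. We do not determine the limit in Theorem 1 for general fixed $k\ge2$ or for $k$ proportional to $n$. Our results also do not cover randomized Investors judged by expected regret.

**Normalization.** All the prices above are monotone and positively homogeneous in $g$. Adding $\alpha+\beta x$ to $g$ adds $\alpha+\beta S$ to each of them. If $g_K$ agrees with $g$ on $[0,K]$ and follows a tangent line afterwards, then $g_K(x)\le g(x)\le g_K(x)+\epsilon_Kx$, where $\epsilon_K\to0$ as $K\to\infty$. It therefore suffices to treat $g_K$.

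After subtracting the tangent line and rescaling, we may assume that
$$0\le g\le1\quad\text{and}\quad y\mapsto g(e^y)\text{ is }L\text{-Lipschitz}.$$
We assume this from now on, except in Appendix D. Unbounded stopping times may then be admitted in $B$ and $M$, by truncation.

**Lemma 4.** *The functions $B(S,\cdot)$ and $M(S,\cdot)$ are continuous on $(0,\infty)$.*

Lemma 4 is proved in Appendix A. The next two sections prove Theorem 1 and Corollary 1. Theorems 2 and 3 are proved in Appendices D and E.

## 5 Lower Bounds

### 5.1 The Lattice Walk

Assume $n\zeta^2\ge c$, and let $h=\log(1+\sqrt{c/n})$. A *lattice path* has returns $r_\pm=e^{\pm h}-1$. Any lattice path with at most $n$ steps, padded with zero returns, is admissible.

The *lattice walk* $(S_i)$ has independent returns, equal to $r_+$ with probability $1/(1+e^h)$ and to $r_-$ otherwise. It is a martingale. We allow a filtration $(\mathcal G_i)$ larger than its own, provided that future returns are independent of $\mathcal G_i$.

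**Lemma 5.** *Let $0<\epsilon<1/3$. There is $R$ such that, for all large $n$, the lattice walk has a stopping time $\nu$ satisfying:*

*(a) $|\log(S_i/S)|\le R$ for $i\le\nu$;*

*(b) $\mathbb E[(\nu-i)^+\mid\mathcal G_i]\le(1-2\epsilon)n$ for all $i\ge0$;*

*(c) $\mathbb E\,g(S_\nu)\ge B(S,(1-3\epsilon)c)-\epsilon$.*

*The same holds with $M$ in place of $B$ if (b) is required only for $i=0$.*

The proof is in Appendix A. Since $\nu$ can exceed $n$, Nature cannot play this walk. We can nevertheless feed it to a $k$-state strategy and study the resulting configurations $s_i$.

For a real function $f$ on configurations and stopping times $\sigma\le\rho\le\nu$, define the number of records
$$N_f(\sigma,\rho)=\#\Big\{i\in(\sigma,\rho]:\ f(s_i)>\max_{\sigma\le j<i}f(s_j)\Big\}.$$
A step counter would set a record at every step. The next lemma shows that $o(n)$ states allow only $o(n)$ records on average, even with the help of the price.

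**Lemma 6.** *For $h\le1$ and every $f$,*
$$\mathbb E\,N_f(\sigma,\rho)\le 2e^{R/2}\sqrt k/h. \tag{2}$$
*Also, for every $\theta>0$ and $\sigma\le t\le\rho$,*
$$\sum_{i=\sigma+1}^{t}\min\{\theta,\ f(s_i)-f(s_{i-1})\}\le\theta N_f(\sigma,\rho). \tag{3}$$

The proof is in Appendix B.

### 5.2 Sublinear Memory

**Theorem 7.** *Let $0<\epsilon<1/3$. There are constants $C,n_0$, depending only on $\epsilon,S,c,g$, such that for all $n\ge n_0$ and all $k$, every $k$-state strategy has regret at least*
$$B(S,(1-3\epsilon)c)-2\epsilon-C\sqrt{k/n}$$
*on some lattice path with at most $n$ steps.*

*Proof.* We compare the capital the strategy needs when few steps remain with the capital it needs when all $n$ remain.

**Step 1: The required capital.** For a configuration $s=(x,m)$, let $F(s,j)$ be the largest regret over lattice paths of at most $j$ steps started from $s$. We must bound $F(s_0,n)$ from below. The function $F$ is nondecreasing in $j$, and $F(s,0)=g(x)$. If $s^\pm$ is the successor of $s$ under $r_\pm$, then
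$$F(s^\pm,j-1)\le F(s,j)+\Delta(s)r_\pm\qquad(j\ge1).\tag{4}$$

Put $A=2/\epsilon^2$ and $a=\lfloor\epsilon n\rfloor$. We take $n\ge1/\epsilon$, so that $a\ge\epsilon n/2$. Define
$$\Phi(s,j)=\min_{0\le l\le j}\{F(s,l)+A(j-l)/n\}.$$
Then $g(x)\le\Phi(s,j)\le F(s,j)$ and
$$0\le\Phi(s,j)-\Phi(s,j-1)\le A/n.\tag{5}$$

Suppose that $\Phi(s,n)<1/\epsilon$. For $a\le j\le n$ we then have $\Phi(s,j)<Aj/n$, so the minimum is attained at some $l\ge1$. Applying (4) at this $l$ gives
$$\Phi(s^\pm,j-1)\le\Phi(s,j)+\Delta(s)r_\pm\qquad(a\le j\le n).\tag{6}$$

**Step 2: Three potentials.** Define functions of the configuration by
$$Y=\Phi(\cdot,a),\qquad Z=\Phi(\cdot,n),\qquad \bar\Phi=\frac1{n-a}\sum_{j=a+1}^n\Phi(\cdot,j),$$
and let $\Lambda=Z-Y\in[0,A]$. Run the walk of Lemma 5. Write $Y_i=Y(s_i)$ and $dY_i=Y_i-Y_{i-1}$, and similarly for other sequences. Let
$$\rho=\nu\wedge\min\{i:Z_i\ge1/\epsilon\},\qquad \Gamma_t=\sum_{i=1}^t\Big(\Delta(s_{i-1})r_i+\frac{\Lambda_i}{n-a}\Big).$$

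For $1\le i\le\rho$, inequality (6) applies at $s_{i-1}$. Its left side averages to $\bar\Phi_i-\Lambda_i/(n-a)$ over $a<j\le n$, so $d\bar\Phi_i\le d\Gamma_i$. Taking $j=a$ or $j=n$ and using (5) gives $dY_i,\,dZ_i\le d\Gamma_i+A/n$. Together these yield
$$dY_i-d\Gamma_i\le\min\{A/n,\ d(Y-\bar\Phi)_i\},\qquad dZ_i-d\Gamma_i\le\min\{A/n,\ d(Z-\bar\Phi)_i\}.\tag{7}$$

**Step 3: Switching from $Z$ to $Y$.** Let $\Lambda^*_t=\max_{0\le i\le t}\Lambda_i$. For integers $0\le j\le A/\epsilon$, define the stopping times $\sigma_j=\rho\wedge\min\{i:\Lambda_i\ge j\epsilon\}$. Put
$$\mathcal R=\frac An\Big(N_{Z-\bar\Phi}(0,\rho)+\sum_jN_{Y-\bar\Phi}(\sigma_j,\rho)\Big).$$
By (2), $\mathbb E\mathcal R=O(\sqrt{k/n})$.

On each sample path choose $j=\lfloor\Lambda^*_\rho/\epsilon\rfloor$, so that $\Lambda_{\sigma_j}\ge\Lambda^*_\rho-\epsilon$. Apply (7) and (3) to $Z$ on $[0,\sigma_j]$ and to $Y$ on $[\sigma_j,\rho]$. Since $Y=Z-\Lambda$, we obtain
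$$Y_\rho-\Gamma_\rho\le Z_0-\Lambda^*_\rho+\epsilon+\mathcal R.\tag{8}$$

**Step 4: Using the BMO condition.** Only finitely many configurations can occur before $\nu$, and $\mathbb E\nu<\infty$. Hence the trading gains in $\Gamma_\rho$ have mean zero. For the remaining terms we sum by parts, as in Garsia [7]. With $\Lambda^*_{-1}=0$, Lemma 5(b) gives
$$\mathbb E\sum_{i=1}^\rho\Lambda_i\le A+\mathbb E\sum_{0\le i<\rho}(\Lambda^*_i-\Lambda^*_{i-1})(\rho-i)\le A+(1-2\epsilon)n\,\mathbb E\Lambda^*_\rho .$$
Since $n-a\ge(1-\epsilon)n$, it follows that $\mathbb E\Gamma_\rho\le(1-\epsilon)\mathbb E\Lambda^*_\rho+O(1/n)$. Taking expectations in (8),
$$F(s_0,n)\ge Z_0\ge\mathbb E[Y_\rho+\epsilon\Lambda^*_\rho]-\epsilon-O(\sqrt{k/n}).$$

If $\rho=\nu$, then $Y_\rho\ge g(S_\nu)$. If $\rho<\nu$, then $Y_\rho+\epsilon\Lambda^*_\rho\ge\epsilon Z_\rho\ge1\ge g(S_\nu)$. Lemma 5(c) finishes the proof. ∎

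### 5.3 A Single State

**Lemma 8.** *If $n\zeta_n^2\ge c$, then $\liminf_nV^{(n,1)}_{\zeta_n}(S,c)\ge M(S,c)$.*

*Proof.* Take $\nu$ from the version of Lemma 5 for $M$. For a lattice edge $e$, let $w_e$ be the expected number of times the stopped walk crosses $e$ in the direction of $S$. Let $y$ be the endpoint of $e$ farther from $S$. The submartingales $(S_i-y)^+$ and $(y-S_i)^+$ have nonzero drift only at $y$, so optional stopping gives
$$w_e=\frac{\mathbb E(S_\nu/y-1)^+}{1-e^{-h}}\quad(y>S),\qquad w_e=\frac{\mathbb E(1-S_\nu/y)^+}{e^h-1}\quad(y<S).$$
Thus $w_e$ is nonincreasing as $e$ moves away from $S$ on either side.

Let $u$ be uniform on $[0,1)$. The edges with $\lfloor w_e+u\rfloor>0$ form an interval containing $S$, or there are none. So there is a closed path from $S$ that crosses each edge $\lfloor w_e+u\rfloor$ times in each direction. Nature plays this path and then moves monotonically to a point distributed as $S_\nu$. This takes at most $\mathbb E\nu+5R/h\le n$ steps when $n$ is large.

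Each directed edge is crossed as often, in expectation, as by the stopped walk. The gain of a one-state strategy is linear in these crossing counts, so its expectation is zero. Some admissible sequence therefore forces regret at least $\mathbb E\,g(S_\nu)$. Let $\epsilon\to0$ and use Lemma 4. ∎

## 6 Upper Bounds

Let $\psi(r)=2(r-\log(1+r))$ and $Q_i=\sum_{j\le i}\psi(r_j)$. Since $0\le\psi(r)\le r^2/(1-|r|)$, every admissible sequence satisfies
$$0\le Q_i\le c+2c\zeta.\tag{9}$$

### 6.1 The Bellman Function

For $0<b\le\infty$, $x>0$ and finite $v\in[0,b]$, define
$$\mathcal B_b(x,v)=\sup\{\mathbb E\,g(xG(\tau)):\ \tau\in\mathcal T_b,\ \mathbb E\tau\le v\}.$$
This function takes values in $[0,1]$, is nondecreasing in $v$, and equals $g(x)$ at $v=0$.

By a *segment* we mean a straight segment in the coordinates $(x,\,v-2\log x)$. On the segment from $(x,v)$ to $(x(1+r),v')$, with $|r|\le1/2$, the $v$-coordinate at parameter $t\in[0,1]$ is
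$$(1-t)v+tv'+e(t),\qquad\text{where }0\le e(t)\le4r^2t(1-t).\tag{10}$$
Indeed, $e(t)=2\log(1+tr)-2t\log(1+r)$ vanishes at both ends, and $-8r^2\le e''\le0$. We call a function *locally concave* if it is concave on every segment in the strip $0\le v\le b$. The next two lemmas are proved in Appendix C.

**Lemma 9.** *The function $\mathcal B_b$ is locally concave.*

**Lemma 10.** *Let $f$ be locally concave, let $0<v\le b-4\zeta^2$, and let $\lambda$ be a supergradient of $f(x,\cdot)$ at $v$. There is $\Delta\in\mathbb R$ such that, for all $|r|\le\zeta$ and $v'\in[0,b]$,*
$$f(x(1+r),v')-\lambda v'\le f(x,v)-\lambda v+\Delta r+\lambda\psi(r).$$

### 6.2 Boundedly Many States

The strategy below stores one number $\lambda$, the loss it is prepared to take per unit of variance. This number never decreases.

**Theorem 11.** *Let $0<\eta\le1$ and $4\zeta^2\le\eta$. There is a strategy with $O(\eta^{-2})$ states whose regret, for every $n$, is at most $B(S,c+2\eta)+O(\eta+\zeta)$. The implied constants depend only on $c$.*

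*Proof.* Let $b=c+2\eta$ and $f=\mathcal B_b+\eta\sqrt v$. Since $v$ is concave along segments, $f$ is locally concave. For $\lambda\ge0$, define
$$D(x,\lambda)=\max_{0\le v\le b}\{f(x,v)+\lambda(c-v)\}.$$
The function $f(x,\cdot)$ is nondecreasing, has infinite slope at $0$, and is strongly concave with modulus $\mu=\eta/(4b^{3/2})$. Hence the maximizer $v_\lambda(x)$ exists, is unique and positive, and is $1/\mu$-Lipschitz in $\lambda$.

Put $\kappa=\eta\mu$, and let $\bar\lambda$ be the least multiple of $\kappa$ with $\bar\lambda c\ge1+\eta\sqrt b$. The states are $0,\kappa,\dots,\bar\lambda$. The initial state $\lambda_0$ minimizes $D(S,\cdot)$ over all states. Thereafter $\lambda_i$ minimizes $D(S_i,\cdot)$ over the states that are at least $\lambda_{i-1}$, with ties going to the smallest.

We claim that $v_{\lambda_i}(S_i)\le c+\eta$. If $\lambda_i=\bar\lambda$, then $0\le f\le\bar\lambda c$ gives $v_{\bar\lambda}\le c$. Otherwise let $\lambda'=\lambda_i+\kappa$. Then
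$$D(S_i,\lambda')\ge D(S_i,\lambda_i)\ge D(S_i,\lambda')-\kappa\big(c-v_{\lambda'}(S_i)\big).$$
So $v_{\lambda'}(S_i)\le c$, and the Lipschitz bound proves the claim.

Lemma 10 therefore supplies a position at every reachable configuration $(x,\lambda)$, satisfying
$$D(x(1+r),\lambda)\le D(x,\lambda)+\Delta(x,\lambda)r+\lambda\psi(r).$$
Let $\Pi_i=D(S_i,\lambda_i)-\lambda_iQ_i$. The update rule and the last inequality give
$$\Pi_i\le D(S_i,\lambda_{i-1})-\lambda_{i-1}Q_i\le\Pi_{i-1}+\Delta(s_{i-1})r_i .$$
Taking $v=0$ in the definition of $D$ shows that $\Pi_n\ge g(S_n)+\lambda_n(c-Q_n)$. By (9), the regret is at most $D(S,\lambda_0)+2c\bar\lambda\zeta$.

Finally, a supergradient $\lambda$ of $f(S,\cdot)$ at $c$ lies in $[0,\bar\lambda]$ and satisfies $D(S,\lambda)=f(S,c)$. Since $D$ is $b$-Lipschitz in $\lambda$,
$$D(S,\lambda_0)\le f(S,c)+b\kappa\le B(S,b)+\eta\sqrt c+b\kappa .\qquad∎$$

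### 6.3 One State and Linearly Many States

**Lemma 12.** *Uniformly in $n$, we have $V^{(n,1)}_\zeta(S,c)\le M(S,c)+O(\zeta)$. For each $\eta>0$ there is also a constant $C_\eta$, independent of $n$ and $\zeta$, such that*
$$V^{(n,k)}_\zeta(S,c)\le U(S,c+2\eta)+C_\eta\zeta\qquad\text{whenever }k\ge1+n(1+c/\eta).$$

*Proof.* For $b=\infty$ the strip is convex in the coordinates $(x,v-2\log x)$, so $\mathcal B_\infty$ has a supporting plane at $(S,c)$. Evaluating this plane on $v=0$ gives $\beta\in\mathbb R$ and $\lambda\ge0$ such that
$$g(x)\le M(S,c)+\beta(x-S)-2\lambda\log(x/S)-\lambda c\qquad(x>0).\tag{11}$$
The position $\Delta(x)=\beta x-2\lambda$ gains exactly $\beta(S_n-S)-2\lambda\log(S_n/S)-\lambda Q_n$. By (9), its regret is at most $M(S,c)+2\lambda c\zeta$.

For the second claim we round the hedge of [1]. Let
$$v_0=c+2\eta,\qquad v_i=v_{i-1}-\frac\eta n\Big\lceil\frac{nr_i^2}\eta\Big\rceil,\qquad\Delta(x,v)=xU_S(x,v).$$
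Then $v_i\ge\eta$, so at most $1+n(1+c/\eta)$ states are used.

The function $u(y,v)=U(e^y,v)$ is a Gaussian convolution of a bounded function. Its derivatives of each order are bounded for $\eta\le v\le c+2\eta$, and it solves $u_v=(u_{yy}-u_y)/2$. Monotonicity in $v$ and Taylor's theorem give
$$U(S_i,v_i)\le U(S_i,v_{i-1}-r_i^2)\le U(S_{i-1},v_{i-1})+\Delta(S_{i-1},v_{i-1})r_i+O_\eta(|r_i|^3).$$
Sum over $i$, and use $U\ge g$ and $\sum|r_i|^3\le c\zeta$. ∎

*Proof of Theorem 1 and Corollary 1.* The case $k_n=1$ follows from Lemmas 8 and 12. The middle case follows from Theorems 7 and 11 and Lemma 4.

In the last case, Lemma 12 gives the upper bound. For the lower bound, Nature plays independent fair returns $\pm\sqrt{c/n}$. Every strategy then has expected gain zero, and $\mathbb E\,g(S_n)\to U(S,c)$ by the central limit theorem [1, Lemma 3].

The corollary follows from the quantitative bounds in Theorem 7, Theorem 11 and Lemma 12, together with Lemma 4. ∎

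## A Proofs of Lemma 4 and Lemma 5

*Proof of Lemma 4.* Let $0<\theta<1$ and $\tau\in\mathcal T_c$. For the Brownian motion $\theta W_{t/\theta^2}$, the time $\theta^2\tau$ belongs to $\mathcal T_{\theta^2c}$, and the corresponding log-return is $\theta W_\tau-\theta^2\tau/2$. Since $\mathbb E|W_\tau|\le\sqrt c$,
$$0\le B(S,c)-B(S,\theta^2c)\le L\big((1-\theta)\sqrt c+(1-\theta^2)c/2\big).$$
The same argument applies to $M$. ∎

*Proof of Lemma 5.* Choose $\tau\in\mathcal T_{(1-3\epsilon)c}$ within $\epsilon/3$ of optimal. Replace it by its minimum with the exit time of $\log G$ from $(-R+1,R-1)$. For large $R$ this loses at most another $\epsilon/3$.

Let $T_0=0$, and let $T_{i+1}$ be the first time after $T_i$ at which $\log G$ has moved by $h$. Then $S_i=SG(T_i)$ is a lattice walk for $\mathcal G_i=\mathcal F_{T_i}$. Put $\nu=\min\{i:T_i\ge\tau\}$. Since $|\log G(T_\nu)-\log G(\tau)|\le2h$, properties (a) and (c) hold for large $n$.

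The mean exit time of $\log G$ from an interval of length $2h$ is $O(h^2)$, uniformly in the starting point. Also $\mathbb ET_1=2h\tanh(h/2)\sim c/n$. On the event $\{\nu>i\}=\{T_i<\tau\}$, Wald's identity gives
$$\mathbb ET_1\cdot\mathbb E[\nu-i\mid\mathcal G_i]=\mathbb E[T_\nu-T_i\mid\mathcal G_i]\le(1-3\epsilon)c+O(h^2).$$
This proves (b). For $M$, start from $\mathbb E\tau\le(1-3\epsilon)c$ and use the last display only at $i=0$. ∎

## B Proof of the Bound on Records (Lemma 6)

The proof of (2) is a discrete energy estimate, related in spirit to Krylov's occupation estimates [9] and the $L^2$ duality lemma of Pierre and Schmitt [15].

*Proof of (2).* Let $y_1<\dots<y_d$ be the values of $f$ on the lattice configurations with $|\log(x/S)|\le R$. Define
$$\tau_\ell=\rho\wedge\min\{i\ge\sigma:f(s_i)\ge y_\ell\},\qquad\tau_{d+1}=\rho .$$
A record that beats the previous maximum $y_\ell$ forces $\tau_\ell<\tau_{\ell+1}$, and different records give different $\ell$. Hence
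$$\mathbb EN_f(\sigma,\rho)\le\sum_{\ell,x}\mu_\ell(x),\qquad\text{where }\mu_\ell(x)=\mathbb P(\tau_\ell<\tau_{\ell+1},\ S_{\tau_\ell}=x).$$
On $\{\tau_\ell<\tau_{\ell+1}\}$ we have $f(s_{\tau_\ell})=y_\ell$. So for each price $x$, at most $k$ of the numbers $\mu_\ell(x)$ are nonzero.

Let $\pi_\ell$ be the law of $S_{\tau_\ell}$, let $u_\ell(x)=\mathbb E|S_{\tau_\ell}-x|$, and let $\alpha=\mathbb E|r_1|=2\tanh(h/2)$. For a lattice point $x$, the process
$$|S_i-x|-\alpha x\,\#\{j<i:S_j=x\}$$
is a martingale. Optional stopping gives $u_{\ell+1}(x)-u_\ell(x)\ge\alpha x\,\mu_\ell(x)$.

Now consider $\mathcal E_\ell=\sum_{x,x'}|x-x'|\pi_\ell(x)\pi_\ell(x')$. It lies in $[0,2S]$ because $\pi_\ell$ has mean $S$. By symmetry, and since $\pi_\ell\ge\mu_\ell$,
$$\mathcal E_{\ell+1}-\mathcal E_\ell=\sum_x\big(\pi_{\ell+1}(x)+\pi_\ell(x)\big)\big(u_{\ell+1}(x)-u_\ell(x)\big)\ge\alpha\sum_xx\,\mu_\ell(x)^2 .$$
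Summing over $\ell$ gives $\sum_{\ell,x}x\mu_\ell(x)^2\le2S/\alpha$. The Cauchy-Schwarz inequality over the nonzero terms then yields
$$\Big(\sum_{\ell,x}\mu_\ell(x)\Big)^2\le\frac{2S}\alpha\sum_{\text{lattice }x\ge Se^{-R}}\frac kx\le\frac{2ke^R}{\alpha(1-e^{-h})}\le\frac{4ke^R}{h^2}.\qquad∎$$

*Proof of (3).* Let $z_i=\max_{\sigma\le j\le i}f(s_j)-f(s_i)\ge0$. If $i$ is not a record, the summand is at most $z_{i-1}-z_i$. If $i$ is a record, then $z_i=0$ and the summand is at most $\theta+z_{i-1}-z_i$. Sum these bounds and use $z_\sigma=0$. ∎

## C Proofs of Lemma 9 and Lemma 10

*Proof of Lemma 9.* First take a segment in the strip with endpoints $(x_0,v_0)$ and $(x_1,v_1)$, where $x_0<x_1$. Along it, $v=v(x)$ is an affine function of $x$ plus $2\log x$. Hence $v(X_t)+t$ is a martingale, where $X_t=xG(t)$.

Start from $x\in(x_0,x_1)$ and run $X$ until it hits an endpoint $x_j$. Then continue with a nearly optimal stopping time for $\mathcal B_b(x_j,v_j)$. Before the hitting time, the conditional mean of the total remaining time is at most $v(X_t)\le b$. Afterwards it is at most $b$ by the strong Markov property. So the combined stopping time lies in $\mathcal T_b$ and has mean at most $v(x)$. The hitting probabilities are the barycentric weights of $x$, which proves concavity on the segment.

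Now take a vertical segment from $(x,v_0)$ to $(x,v_1)$, where $v_0<v_1$, and fix $t\in(0,1)$. Move the second endpoint to $(x(1+r),v_1)$. By (10), for small $r$ the new segment lies in the strip, and it passes the level $(1-t)v_0+tv_1$ at a parameter tending to $t$ as $r\to0$. Since $\mathcal B_b$ is $L$-Lipschitz in $\log x$ at fixed $v$, the concavity inequality passes to the limit. ∎

*Proof of Lemma 10.* In the coordinates $(x,v-2\log x)$, the function $f$ is concave on a small disc around the given point. By the Hahn-Banach theorem, $\lambda$ extends to a supergradient $(\beta,\lambda)$ there. By (10), the segment to $(x(1+r),v')$ lies in the strip. Concavity on this segment extends the supporting inequality to its endpoint:
$$f(x(1+r),v')\le f(x,v)+\beta xr+\lambda\big(v'-v-2\log(1+r)\big).$$
Take $\Delta=\beta x-2\lambda$. ∎

## D Calculations for the European Call (Theorem 2)

The solution has the geometry of a "cup" between two tangent domains, known from [8, 17]. The optimal stopping rule is of Azéma-Yor type [3]. We verify both directly.

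### D.1 A Majorant of the Payoff

Let $J(S)$ be the right side of (1). The identities
$$\frac1p+\frac1q=\gamma_+-\gamma_-,\qquad\frac1{p-1}+\frac1{q+1}=\frac{\gamma_+-\gamma_-}{\gamma_-\gamma_+}$$
show that $J$ is $C^2$ at $S_*$. The positive function $\lambda(m)=m^2J''(m)/2$ increases up to $S_*$ and decreases afterwards. Define
$$v(x,m)=c-\psi(x/m-1),\qquad H(x,m)=J(m)+J'(m)(x-m)-\lambda(m)v(x,m).$$
Then $v\le c$, and $v\ge0$ exactly when $\gamma_-m\le x\le\gamma_+m$. Differentiation gives
$$v_m=\frac{2(x-m)}{m^2},\qquad H_m=-\lambda'(m)v,\qquad\tfrac12x^2H_{xx}=\lambda(m),\tag{12}$$
with one-sided derivatives at $m=S_*$. We also have
$$H(x,m)=\begin{cases}\lambda(m)\,\psi\big(x/(\gamma_-m)-1\big)&\text{if }m\le S_*,\\ x-K+\lambda(m)\,\psi\big(x/(\gamma_+m)-1\big)&\text{if }m\ge S_*.\end{cases}\tag{13}$$
To check (13), note that both sides have the same second derivative in $x$, and the same value and slope at $x=\gamma_-m$ or $x=\gamma_+m$, respectively.

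Both lines of (13) apply at $m=S_*$, and $\gamma_-S_*<K<\gamma_+S_*$. Hence $H(x,S_*)\ge g(x)$, with equality only at $x=\gamma_\pm S_*$.

More generally, $H(x,m)\ge g(x)$ whenever $x\le m\le S_*$. For $x\le K$ this follows from (13). For $x>K$ we have $v(x,m')\ge0$ for all $m'\in[m,S_*]$, so (12) gives $H(x,m)\ge H(x,S_*)\ge g(x)$. The case $x\ge m\ge S_*$ is symmetric.

### D.2 The Optimal Stopping Time

Let $X_t=SG(t)$, and let $m_t$ be the point of $\{X_s:s\le t\}$ closest to $S_*$. Then $H(X_t,m_t)\ge g(X_t)$, and $\lambda_t=\lambda(m_t)$ is nondecreasing. The process $m_t$ moves only when $X_t=m_t$, where $v=c$ and $v_m=0$. By Itô's formula and (12), the processes
$$v(X_t,m_t)+t\qquad\text{and}\qquad H(X_t,m_t)+c\lambda_t-\int_0^t\lambda_s\,ds$$
are local martingales, starting from $c$ and $J(S)$. They are true martingales because their Brownian integrands are $O(1+X_t)$.

For $\tau\in\mathcal T_c$, integration by parts and optional projection give
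$$\mathbb E\int_0^\tau\lambda_s\,ds=\lambda_0\mathbb E\tau+\mathbb E\int_0^\tau\mathbb E[\tau-s\mid\mathcal F_s]\,d\lambda_s\le c\,\mathbb E\lambda_\tau.\tag{14}$$
Therefore $\mathbb E\,g(X_\tau)\le\mathbb E\,H(X_\tau,m_\tau)\le J(S)$ for every bounded $\tau\in\mathcal T_c$.

Let $\tau_*$ be the first zero of $v(X_t,m_t)$. The first martingale shows that, before $\tau_*$, the conditional mean of the remaining time equals $v(X_t,m_t)$. Thus $\tau_*\in\mathcal T_c$, and (14) is an equality for $\tau_*$. By (13), $H=g$ at $\tau_*$. Since $X$ is bounded up to $\tau_*$, truncation shows that $B(S,c)=J(S)$.

### D.3 Comparing the Three Prices

For $\tau\equiv c$, there is positive probability that $m_c=S_*$ and $X_c\ne\gamma_\pm S_*$. On this event $H>g$, so $U<B$.

If $S=S_*$, then $\lambda_t$ is constant and (14) uses only $\mathbb E\tau\le c$. Hence $M=B$.

Conversely, suppose $M=B$. The majorant (11) exists for the call by put-call parity. Since $\mathbb E\tau_*=c$, taking expectations shows that it equals $g$ at $X_{\tau_*}$ almost surely. Such a majorant is either strictly convex or affine. In the first case it touches $g$ at most once on each side of $K$. In the second it cannot touch $g$ at any positive price. But if $S\ne S_*$, the process can stop either before or after $m_t$ reaches $S_*$, so the law of $X_{\tau_*}$ has more than one point in its support on one side of $K$. Hence $S=S_*$. ∎

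## E Proof of Theorem 3

The upper bound follows from Theorem 11, Lemma 4 and $\widehat V\le V$. For the lower bound we extract a time-invariant strategy from a time-dependent one.

Fix $k$, $\zeta$, $\epsilon\in(0,1/3)$ and a large integer $N\ge c/\zeta^2$. Use the lattice of Section 5.1 for $N$ rounds. Consider a time-dependent $k$-state strategy for $n$ rounds. We may assume its worst-case regret is at most $1$, since $B\le1$. Restrict Nature to at most $N$ lattice moves, with zero returns in all other rounds.

Suppose the gain so far is $w$ and a further move is allowed. Then $w+\Delta r_\pm\ge-1$ for both signs, so $|\Delta|\le(1+w)/|r_-|$. Each move therefore multiplies $1+w$ by at most $1+e^h$. It follows that all positions held during moves are bounded by a constant depending only on $N$ and $c$. Clip all positions to this bound and round them to multiples of $\epsilon/N$. This changes the regret on the restricted sequences by at most $\epsilon$.

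Color each pair of rounds $i<j$ by the following two tables, restricted to lattice prices within $N$ steps of $S$:

- the rounded position in round $i$, as a function of the configuration;
- the state just before round $j$, as a function of the configuration and the move in round $i$, when the intervening returns are zero.

The number of colors does not depend on $n$. For large $n$, Ramsey's theorem gives rounds $i_1<\dots<i_{N+1}$ all of whose pairs have the same color.

This color defines a time-invariant $k$-state strategy, started in the state reached by zero returns before round $i_1$. On every lattice path of at most $N$ steps, it plays exactly as the rounded strategy does when Nature moves in rounds $i_1,i_2,\dots$. By Theorem 7, the original strategy has worst-case regret at least
$$B(S,(1-3\epsilon)c)-3\epsilon-C\sqrt{k/N}.$$
Let $n\to\infty$, then $N\to\infty$, and finally $\epsilon\to0$. ∎
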